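\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\inte}{int}
\newcommand{\cones}{\cone_{\circ}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Maximal Pseudomonotone Operators with Discrete Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

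\begin{abstract}
We ask how small the domain of the pseudomonotone polar of a pseudomonotone operator can be. In every separable Banach space of dimension at least three, we construct a maximal pseudomonotone operator whose domain is a sequence tending to infinity and whose value at each term is a single ray. These are the only non-zero Banach spaces in which a maximal pseudomonotone operator can have a closed countable domain. We also show that, in $\R^n$ with $n\geq 3$, every regular open set is the interior of the domain of a maximal pseudomonotone operator. Finally, we prove that in the plane such a domain has at most one isolated point, and that one can occur.
\end{abstract}

\section{Introduction}
Pseudomonotone operators, introduced by Karamardian~\cite{Kar}, are a standard substitute for monotone operators in variational inequalities, and they express the weak axiom of revealed preference in consumer theory.

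In the monotone case, maximality forces the domain to be regular. Minty~\cite{Minty} proved that the domain of a maximal monotone operator on $\R^n$ contains the relative interior of its convex hull, so its closure and its interior are convex. Rockafellar~\cite{Rock} gave infinite dimensional versions. Maximality under generalized monotonicity has been studied in~\cite{AE,CER,Had}. Recently, De Pascale and Pegon~\cite{DP} showed that the maximal \emph{cyclically} quasimonotone operators on $\R^n$ are the normal cone operators of a class of real-valued quasiconvex functions.

Following the monotone polar of Mart\'inez-Legaz and Svaiter~\cite{MLS}, Bueno and Cotrina defined the quasimonotone polar $T^\nu$ in~\cite{BCq} and the pseudomonotone polar $T^\rho$ in~\cite{BC}. They proved that $T$ is pseudomonotone whenever $\dom(T^\rho)$ contains the convex hull of $\dom(T)$ \cite[Proposition~4.6]{BC}. The converse fails for a known reason: a pseudomonotone operator need not be properly quasimonotone in the sense of Daniilidis and Hadjisavvas~\cite{DH}, see also~\cite{John}. A related fact in consumer theory is that data satisfying the weak axiom may lead to empty demand at a new price~\cite[Section~4]{AHSE}. Such finite examples remove only a bounded set from $\dom(T^\rho)$. We have not found in the literature the question of how much can be removed. The difficulty is that a pair which is added to $T$ in order to exclude some points is itself a new point of the domain, whose neighbours must be excluded in turn.

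Our purpose is to show that everything can be removed except a discrete sequence, and to determine in which spaces this happens. In section 3 we construct, in any separable Banach space of dimension at least three, a sequence $T=\{(x_k,x_k^*)\}$ with $\|x_k\|\to\infty$ whose polar consists only of the pairs $(x_k,tx_k^*)$, $t>0$. In section 4 we use small copies of this sequence to prescribe the interior of the domain of a maximal pseudomonotone operator on $\R^n$, $n\geq3$. In section 5 we study isolated points in the plane and deduce that the hypotheses of section 3 are necessary.

\section{Preliminary definitions and notations}
Throughout, $X$ is a real Banach space with dual $X^*$, and $\inner{x}{x^*}=x^*(x)$. An operator $T:X\tos X^*$ is regarded as a subset of $X\times X^*$, and $\dom(T)$ is its projection on $X$. We write $\co$ for the convex hull and
\[
\cones(T)=\{(x,tx^*)\::\:(x,x^*)\in T,\ t>0\}.
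\]
The Euclidean norm is $|\cdot|$, and $J:\R^2\to\R^2$ is the rotation $J(a_1,a_2)=(-a_2,a_1)$.

To two pairs $(x,x^*)$ and $(y,y^*)$ we associate the numbers $\inner{y-x}{x^*}$ and $\inner{x-y}{y^*}$. We write $(x,x^*)\sim_p(y,y^*)$ if one of them is negative or both vanish, and we say that the pairs \emph{clash} if both are positive. The \emph{pseudomonotone polar} and the \emph{quasimonotone polar} of $T$ are
\begin{align*}
T^\rho&=\{(x,x^*)\::\:(x,x^*)\sim_p(y,y^*)\text{ for all }(y,y^*)\in T\},\\
T^\nu&=\{(x,x^*)\::\:(x,x^*)\text{ clashes with no element of }T\},
\end{align*}
so that $T^\rho\subset T^\nu$. The operator $T$ is \emph{pseudomonotone} if $T\subset T^\rho$ and \emph{quasimonotone} if $T\subset T^\nu$. Maximality always refers to inclusion of graphs. Put
\begin{align*}
V_T(z)&=\{y\::\:\inner{z-y}{y^*}>0\text{ for some }y^*\in T(y)\},\\
W_T(z)&=\{y\::\:\inner{z-y}{y^*}=0\text{ for some }y^*\in T(y)\}.
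\end{align*}

\begin{proposition}[{\cite[Propositions 3.8, 3.9 and 4.10]{BC}}]\label{pro:basic}
Let $T:X\tos X^*$.
\begin{enumerate}
\item $\cones(T)^\rho=T^\rho=\cones(T^\rho)$, and $T^\rho$ has convex values.
\item $z^*\in T^\rho(z)$ if, and only if, $\inner{y-z}{z^*}$ is negative for all $y\in V_T(z)$ and non-positive for all $y\in W_T(z)$.
\item $T$ is maximal pseudomonotone if, and only if, $T=T^\rho$. A pseudomonotone $T$ has maximal pseudomonotone extensions, and their union is $T^\rho$.
\end{enumerate}
\end{proposition}

The next proposition shows that, if $X\neq\{0\}$, a maximal pseudomonotone operator cannot have a finite domain. Its separation argument appears in the proof of \cite[Proposition~4.11]{BC}.

\begin{proposition}\label{pro:hull}
Let $M:X\tos X^*$ be maximal pseudomonotone. Then $\co(\dom(M))$ is dense in $X$. If $X=\R$, then $\dom(M)=\R$.
\end{proposition}
\begin{proof}
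If $z$ is outside the closure of $\co(\dom(M))$, some $z^*$ satisfies $\inner{y-z}{z^*}<0$ for all $y\in\dom(M)$. Then $(z,z^*)\in M^\rho=M$, which is absurd.

Let $X=\R$ and suppose $z\notin\dom(M)$. If some $(y,y^*)\in M$ has $y<z$ and $y^*>0$, then all values of $M$ to the right of $z$ are positive, and $(z,1)\in M^\rho$. Likewise, $(z,-1)\in M^\rho$ if some $(y,y^*)\in M$ has $y>z$ and $y^*<0$. Otherwise $(z,0)\in M^\rho$. Each case contradicts $M=M^\rho$.
\end{proof}

Here is an instance of the known obstruction mentioned in the introduction.

\begin{example}
On $\R^2$, let $T$ take the values $(2,-1)$, $(1,3)$, $(-3,-2)$ at the points $(0,0)$, $(1,0)$, $(0,1)$, respectively. The numbers associated to any two of these pairs are $2$ and $-1$, so $T$ is pseudomonotone. If $z$ is close to $(1/3,1/3)$, then $V_T(z)=\dom(T)$ and $z\in\co(V_T(z))$. Hence $T^\rho(z)=\emptyset$.
\end{example}

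\section{The polar of a sparse sequence}
In this section $X$ is separable and $\dim X\geq 3$. Passing to an equivalent norm, we may assume that
\[
X=\R^2\times\R\times Y,\qquad \|(p,t,w)\|^2=|p|^2+t^2+\|w\|^2,
\]
where $Y$ is a Banach space, possibly $\{0\}$. Let $P(p,t,w)=p$, $e^*(p,t,w)=t$ and $e=(0,1,0)$. Define a skew form $\omega$ and a linear map $A:X\to X^*$ by
\[
\inner{y}{Ax}=\omega(x,y)=\det(Px,Py).
\]
Then $\|Ax\|=|Px|$ and $\inner{e}{Ax}=0$. Our operator will stay close to the affine monotone map $x\mapsto e^*+Ax$.

\begin{definition}
A pair $(x,x^*)$ is \emph{admissible} if its \emph{error} $g^*=x^*-e^*-Ax$ satisfies $\|g^*\|<1$ and $\inner{e}{g^*}=0$. A non-empty, finite or infinite, sequence of admissible pairs $(x_1,x_1^*),(x_2,x_2^*),\dots$ is \emph{sparse} if
\[
|Px_k-Px_j|\geq 2^{k+4}\quad\text{whenever }j<k.
\]
\end{definition}

Let $(a,a^*)$ be admissible and let $u\in X$ satisfy $|Pu|=1$ and $\inner{u}{a^*}=0$. The \emph{slide} of $(a,a^*)$ along $u$ is the family
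\[
(a_R,a_R^*)=(a+Ru,\;a^*+RAu),\qquad R>0.
\]
These pairs have the same error as $(a,a^*)$, so they are admissible, and $|Pa_R|\to\infty$. For every $(y,y^*)\in X\times X^*$,
\begin{align}
\inner{y-a_R}{a_R^*}&=\inner{y-a}{a^*}+R\,\omega(u,y-a),\label{eq:s1}\\
\inner{a_R-y}{y^*}&=\inner{a-y}{y^*}+R\,\inner{u}{y^*}.\label{eq:s2}
\end{align}
For admissible $(y,y^*)$ and the directions $u$ used below, the two coefficients of $R$ are opposite up to a bounded error. As a result, in many directions only one term of a sparse sequence can obstruct a slide.

\begin{lemma}\label{lem:dir}
Let $(x_k,x_k^*)_k$ be sparse, let $z\in X$, and let $m$ be an index minimizing $|P(x_k-z)|$. There is an infinite set $\Gamma=-\Gamma$ of unit vectors of $\R^2$ with the following property. Suppose that $(a,a^*)$ is admissible, $|P(a-z)|\leq1$, and $u=(v,s,w)$ satisfies $v\in\Gamma$, $\|w\|\leq 1$ and $\inner{u}{a^*}=0$. Then, for each $k\neq m$, $(a_R,a_R^*)\sim_p(x_k,x_k^*)$ for all large $R$.
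\end{lemma}
\begin{proof}
Put $d_k=|P(x_k-z)|$. For $k\neq m$ we have $2d_k\geq d_k+d_m\geq 2^{k+4}$. Thus the unit vectors $v$ with $|\det(v,P(x_k-z))|<4$ form a subset of the circle of length
\[
4\arcsin(4/d_k)\leq 8\pi/d_k\leq 2^{-k}\pi.
\]
Let $\Gamma$ be the complement of the union of these sets over $k\ne m$. It is symmetric and has length at least $\pi$.

Take $(a,a^*)$ and $u$ as in the statement, fix $k\neq m$, and let $\beta=\omega(u,x_k-a)$. Then $|\beta|\geq 3$. If $\beta\leq-3$, then~\eqref{eq:s1} with $y=x_k$ is negative for large $R$. If $\beta\geq3$, denote by $g_k^*$ and $g^*$ the errors of $(x_k,x_k^*)$ and $(a,a^*)$. Both vanish at $e$, so
\[
\inner{u}{x_k^*}=\inner{u}{x_k^*-a^*}=-\beta+\inner{(v,0,w)}{g_k^*-g^*}\leq-3+2\sqrt2<0.
\]
Hence~\eqref{eq:s2} with $(y,y^*)=(x_k,x_k^*)$ is negative for large $R$.
\end{proof}

Uncountably many pairs have to be excluded from the polar, so we group them into countably many sets. Fix a countable base $\mathcal B$ of $X$ consisting of open balls, and for $B'\in\mathcal B$ let
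\[
\Omega(B')=\{z^*\in X^*\::\:\inner{b}{z^*}>0\text{ for all }b\in B'\}.
\]
A \emph{label} is a quadruple $(i,B,B',m)$ with $i\in\{1,2,3\}$, $B,B'\in\mathcal B$ and $m\geq1$ an integer. Given a sparse sequence with at least $m$ terms, the \emph{test set} of this label is $Q_i$, where
\begin{gather*}
Q_1=B\times\Omega(B'),\qquad Q_2=B\times\{tx_m^*\::\:t>0\},\\
Q_3=\big(B\cap(x_m+\ker P)\big)\times\Omega(B').
\end{gather*}
It depends on the sequence only through its $m$-th term.

\begin{lemma}\label{lem:slide}
Let $T=\{(x_k,x_k^*)\}_k$ be sparse and let $(z,z^*)\notin\cones(T)$, with $z^*\neq0$. There exist a test set $Q$ containing $(z,z^*)$ and a slide $(a_R,a_R^*)$ such that
\begin{enumerate}
\item for each $k$, $(a_R,a_R^*)\sim_p(x_k,x_k^*)$ for all large $R$;
\item for all large $R$, $(a_R,a_R^*)$ clashes with every element of $Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $m$ and $\Gamma$ from Lemma~\ref{lem:dir} and write $(y,y^*)=(x_m,x_m^*)$. Choose linearly independent $v_1,v_2\in\Gamma$, neither of them parallel to $P(y-z)$ if this vector is non-zero. Let
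\[
\mathcal U=\{(v,s,w)\::\:v\in\{\pm v_1,\pm v_2\},\ s\in\R,\ \|w\|\leq1\},\qquad b^*=y^*+A(z-y).
\]
The pair $(z,b^*)$ has the same error as $(y,y^*)$. Hence, for all small $\eps\in\left]0,1\right[$, a pair $(a,a^*)$ is admissible as soon as
\begin{equation}\label{eq:adm}
|P(a-z)|\leq\eps,\qquad\|a^*-b^*\|\leq2\eps,\qquad\inner{e}{a^*}=1.
\end{equation}
We will always slide such a pair along some $u\in\mathcal U$. By Lemma~\ref{lem:dir}, item~{\it 1} then needs to be checked only for $k=m$. We begin with four observations.

\smallskip
(a) \emph{For each $\eps>0$ there is $u\in\mathcal U$ with $\inner{u}{z^*}>0$ and $|\inner{u}{b^*}|<\eps$. If $z^*$ is not a positive multiple of $b^*$, we may also require $\inner{u}{b^*}\leq0$.} Indeed, $\inner{e}{b^*}=1$, so $(p,t,w)\mapsto(p,w)$ maps $\ker b^*$ bijectively onto $\R^2\times Y$. Thus the symmetric set $\mathcal U_0=\mathcal U\cap\ker b^*$ spans $\ker b^*$. If $z^*$ does not vanish on $\mathcal U_0$, choose $u\in\mathcal U_0$. Otherwise $z^*=\lambda b^*$ with $\lambda\neq0$, and we take $u=u_0+\frac{\eps\lambda}{2|\lambda|}e$ with $u_0\in\mathcal U_0$.

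(b) For $u\in\mathcal U$ and $c^*\in X^*$, define $c_u^*\in X^*$ by
\[
\inner{x}{c_u^*}=\inner{x}{c^*}-\inner{u}{c^*}\,(Pu\cdot Px).
\]
Then $\inner{u}{c_u^*}=0$, $\|c_u^*-c^*\|=|\inner{u}{c^*}|$, and $c_u^*=c^*$ on $\ker P$, which contains $e$.

(c) If $\inner{u}{z^*}>0$, there is $B'\in\mathcal B$ with $u\in B'$ and $z^*\in\Omega(B')$. Given $B\in\mathcal B$, for large $R$ we have $(a_R-x)/R\in B'$ for all $x\in B$. Hence $\inner{a_R-x}{x^*}>0$ for all $(x,x^*)\in B\times\Omega(B')$.

(d) Let $\hat u=(JPu,0,0)$. If $Pa=P(z-\eps\hat u)$, then $\omega(u,z-a)=\eps$. On any small enough $B\in\mathcal B$ containing $z$ we have $\omega(u,\cdot-a)>\eps/2$. By~\eqref{eq:s1}, for large $R$, $\inner{x-a_R}{a_R^*}>0$ for all $x\in B$.

\smallskip
We now distinguish four cases. In the last three, $Pz=Py$ and therefore $b^*=y^*$.

\emph{Case 1: $Pz\neq Py$.} Take $\eps<\min_i|\det(v_i,P(y-z))|$, $u$ as in (a), $a=z-\eps\hat u$ and $a^*=b_u^*$. The number $\beta=\omega(u,y-z)$ satisfies $|\beta|>\eps$, and
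\[
\omega(u,y-a)=\beta+\eps,\qquad\inner{u}{y^*}=\inner{u}{b^*}-\beta.
\]
One of these is negative, so item~{\it 1} follows from~\eqref{eq:s1} and~\eqref{eq:s2}. By (c) and (d), item~{\it 2} holds for a test set $Q_1$.

\emph{Case 2: $Pz=Py$ and $z^*$ is not a positive multiple of $y^*$.} Take $u$ as in (a), with $\inner{u}{y^*}\leq0$. Let $a^*=b_u^*$ and $a=z-\eps\hat u-\tau e$, with $\tau$ so large that $\inner{a-y}{y^*}<0$. Then~\eqref{eq:s2} is negative for all $R$, which gives item~{\it 1}. Again (c) and (d) give item~{\it 2} for a test set $Q_1$.

\emph{Case 3: $Pz=Py$, $z^*$ is a positive multiple of $y^*$, and $\inner{z-y}{y^*}<0$.} Take $u\in\mathcal U_0$, $a^*=y^*$ and $a=(y+z)/2-\eps\hat u$, with $\eps$ so small that
\[
\inner{z}{y^*}<\inner{a}{y^*}<\inner{y}{y^*}.
\]
As $\inner{a_R}{y^*}=\inner{a}{y^*}$, the second inequality gives item~{\it 1}. The first gives $\inner{a_R-x}{y^*}>0$ for all $R$ and all $x$ near $z$. With (d), item~{\it 2} holds for a test set $Q_2$.

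\emph{Case 4: $Pz=Py$, $z^*$ is a positive multiple of $y^*$, and $\inner{z-y}{y^*}\geq0$.} Here $z\neq y$, because $(z,z^*)\notin\cones(T)$. Take $u$ as in (a). There is $c^*$ such that
\[
\|c^*-y^*\|<\eps,\qquad|\inner{u}{c^*}|<\eps,\qquad\inner{e}{c^*}=1,\qquad\inner{z-y}{c^*}>0.
\]
If $\inner{z-y}{y^*}>0$, take $c^*=y^*$. If not, $z-y$ and $e$ are linearly independent, and we add to $y^*$ a small functional which vanishes at $e$ and is positive at $z-y$. Let $a=(y+z)/2$ and $a^*=c_u^*$. For $x\in y+\ker P$, formula~\eqref{eq:s1} becomes
\[
\inner{x-a_R}{a_R^*}=\inner{x-a}{c^*}.
\]
This is negative at $x=y$, which gives item~{\it 1}, and positive for $x$ near $z$. With (c), item~{\it 2} holds for a test set $Q_3$.

In each case~\eqref{eq:adm} and $\inner{u}{a^*}=0$ hold, by (b) or directly, so the proof is complete.
\end{proof}

\begin{theorem}\label{teo:main}
Let $X$ be a separable Banach space with $\dim X\geq3$. There exists a sequence $T=\{(x_k,x_k^*)\}_{k\geq1}$, with $\|x_k\|\to\infty$ and $x_k^*\neq0$, such that
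\[
T^\rho=\cones(T)\qquad\text{and}\qquad T^\nu=\cones(T)\cup(X\times\{0\}).
\]
In particular, $\cones(T)$ is maximal pseudomonotone, and its domain has only finitely many points in each bounded set.
\end{theorem}
\begin{proof}
List the labels as $\lambda_2,\lambda_3,\dots$, so that each occurs infinitely often, and let $(x_1,x_1^*)=(0,e^*)$. Suppose that the first $k-1$ terms have been chosen and form a sparse sequence. Call an admissible pair $(x,x^*)$ \emph{eligible} at step $k$ if
\[
|Px-Px_j|\geq2^{k+4}\quad\text{and}\quad(x,x^*)\sim_p(x_j,x_j^*),\qquad\text{for all }j<k.
\]
Eligible pairs exist, by item~{\it 1} of Lemma~\ref{lem:slide} applied to $(z,z^*)=(0,-e^*)$. If the last entry of $\lambda_k$ is less than $k$, and some eligible pair clashes with every element of the test set of $\lambda_k$, let $(x_k,x_k^*)$ be such a pair. Otherwise, let it be any eligible pair. The resulting $T$ is sparse and pseudomonotone. In particular, $\|x_k\|\to\infty$, $\inner{e}{x_k^*}=1$ and $\cones(T)\subset T^\rho$.

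Let $(z,z^*)\notin\cones(T)$ with $z^*\neq0$. Apply Lemma~\ref{lem:slide} to the whole sequence $T$. It gives a slide and a test set $Q\ni(z,z^*)$, say with label $(i,B,B',m)$. Choose $k>m$ such that $\lambda_k$ is this label. Eligibility at step $k$ involves finitely many conditions. So, for large $R$, the pair $(a_R,a_R^*)$ is eligible at that step and clashes with every element of $Q$. By the rule of the construction, $(x_k,x_k^*)$ also clashes with every element of $Q$. Hence $(z,z^*)\notin T^\nu$. Since a pair $(z,0)$ never clashes, this proves the formula for $T^\nu$.

Finally, for any $z\in X$, the pair $(z,-e^*)$ clashes with some $(x_k,x_k^*)$. Then $\inner{z-x_k}{x_k^*}>0$, so $(z,0)\notin T^\rho$. As $T^\rho\subset T^\nu$, we obtain $T^\rho=\cones(T)$. Maximality follows from Proposition~\ref{pro:basic}.
\end{proof}

Multiplying values by non-negative scalars, or adding pairs $(z,0)$, creates no new clashes. Thus the operator $T^\nu$ above equals its own quasimonotone polar, which gives the following corollary.

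\begin{corollary}
Every separable Banach space of dimension at least three carries a maximal quasimonotone operator whose value is $\{0\}$ at all but finitely many points of each bounded set.
\end{corollary}

\begin{remark}
The operator $M=\cones(T)$ has no zeros. So a solution of the Stampacchia variational inequality for $M$ on a set $K$ must be a term $x_k$ on the boundary of $K$. Although $M$ is maximal and $0\in\dom(M)$, this problem has no solution on the closed ball of centre $0$ and radius $r$, for all but countably many $r$.
\end{remark}

\section{On the interior of the domain}
In this section $X=\R^n$, with $n\geq3$. We first show that an open set can be removed from the domain of the polar by using pairs which are arbitrarily close to any given pair.

\begin{lemma}\label{lem:small}
Every non-empty open set $O\subset X\times X^*$ contains a finite pseudomonotone operator $E$, without zeros, such that $\co(\dom(E))\setminus\dom(E^\rho)$ has non-empty interior.
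\end{lemma}
\begin{proof}
Let $T$ be the sequence constructed in Theorem~\ref{teo:main} and fix $z\notin\dom(T)$. Each $(z,z^*)$ with $\|z^*\|=1$ clashes with an element of $T$. Clashing is an open condition and the unit sphere is compact. So there are a finite $E_0\subset T$ and an open set $H\ni z$ such that each $(x,x^*)$ with $x\in H$ and $\|x^*\|=1$ clashes with an element of $E_0$. For $x\in H$ this also gives $V_{E_0}(x)\neq\emptyset$, so $0\notin E_0^\rho(x)$. Hence $H\cap\dom(E_0^\rho)=\emptyset$. By strict separation, every point outside $\co(\dom(E_0))$ lies in $\dom(E_0^\rho)$, so $H\subset\co(\dom(E_0))$.

Take $(b,b^*)\in O$ with $b^*\neq0$, and a linear automorphism $L$ of $X$ with $b^*\circ L=e^*$. For $\eps>0$, let $D_\eps(p,t,w)=(\eps p,\eps^2t,\eps w)$ and
\[
\Phi_\eps(x,x^*)=\big(b+LD_\eps x,\ \eps^2\,x^*\circ D_\eps^{-1}\circ L^{-1}\big).
\]
This bijection of $X\times X^*$ multiplies every number $\inner{y-x}{x^*}$ by $\eps^2$. So it preserves pseudomonotonicity and commutes with taking polars. For $(x,x^*)\in E_0$ we have $\inner{e}{x^*}=1$, and therefore $\eps^2x^*\circ D_\eps^{-1}\to e^*$ and $\Phi_\eps(x,x^*)\to(b,b^*)$ as $\eps\to0$. Thus $E=\Phi_\eps(E_0)$ has the required properties for small $\eps$.
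\end{proof}

A map $F:X\to X^*$ is \emph{strongly monotone} if there is $\gamma>0$ such that
\begin{equation}\label{eq:strong}
\inner{z-y}{F(y)}\leq\inner{z-y}{F(z)}-\gamma\|z-y\|^2,\qquad\text{for all }y,z\in X.
\end{equation}

\begin{theorem}\label{teo:closed}
Let $n\geq3$, let $C\subset\R^n$ be closed, and let $F$ be continuous and strongly monotone on $\R^n$. The restriction $F|_C$ has a maximal pseudomonotone extension $M$ such that $\dom(M)\setminus C$ is nowhere dense. Moreover,
\[
\inte(\dom(M))=\inte\big(\overline{\dom(M)}\big)=\inte(C).
\]
\end{theorem}
\begin{proof}
We may assume $C\neq X$. Let $B_1,B_2,\dots$ be a base of $X\setminus C$ consisting of open balls. We construct pseudomonotone operators $F|_C=T_0\subset T_1\subset\cdots$ and non-empty open sets $H_k\subset B_k$ such that $T_k\setminus T_0$ is finite and has no zeros, and $H_k\cap\dom(T_k^\rho)=\emptyset$.

Suppose that $S=T_{k-1}$ is given. Remove from $B_k$ the finitely many hyperplanes $\{x:\inner{x-y}{y^*}=0\}$, $(y,y^*)\in S\setminus T_0$. If the remaining open set misses $\dom(S^\rho)$, call it $H_k$ and put $T_k=S$. Otherwise, take $(z,z^*)\in S^\rho$ with $z$ in that set.

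The set $K=V_S(z)\cup W_S(z)$ is closed, and it is bounded by~\eqref{eq:strong}. We claim that $z\notin\co(K)$. Suppose $z=\sum_i\theta_iy_i$ is a convex combination with $\theta_i>0$ and $y_i\in K$. Since $\sum_i\theta_i\inner{y_i-z}{z^*}=0$, item~{\it 2} of Proposition~\ref{pro:basic} shows that no $y_i$ lies in $V_S(z)$. So all of them lie in $W_S(z)$. By the choice of $z$, this means that $y_i\in C$ and $\inner{z-y_i}{F(y_i)}=0$. As $y_i\neq z$, \eqref{eq:strong} gives $\inner{z-y_i}{F(z)}>0$ for all $i$. This contradicts $\sum_i\theta_i(z-y_i)=0$ and proves the claim.

By separation, there is $b^*$ with $\inner{y-z}{b^*}<0$ for all $y\in K$. Thus
\begin{equation}\label{eq:strict}
\min\{\inner{x-y}{y^*},\inner{y-x}{x^*}\}<0,\qquad\text{for all }(y,y^*)\in S,
\end{equation}
holds at $(x,x^*)=(z,b^*)$. By~\eqref{eq:strong}, outside a compact subset of $S$ the first term is negative whenever $\|x-z\|\leq1$. On that compact subset, \eqref{eq:strict} survives small changes of $(x,x^*)$. Hence $S^\rho$ contains a non-empty open set $B\times B^*$, where $B\subset B_k$ is a ball. Take $E\subset B\times B^*$ from Lemma~\ref{lem:small}. Then $T_k=S\cup E$ is pseudomonotone and $T_k^\rho\subset E^\rho$. We let $H_k$ be the interior of $\co(\dom(E))\setminus\dom(E^\rho)$.

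Let $M$ be a maximal pseudomonotone extension of $\bigcup_kT_k$. Then $C\subset\dom(M)$, and $M\subset T_k^\rho$ for all $k$. So $\overline{\dom(M)}$ misses $\bigcup_kH_k$, which is open and dense in $X\setminus C$. Both assertions follow.
\end{proof}

An open set $U$ is \emph{regular} if $U=\inte(\overline U)$. The interior of any closed set is regular. Taking $C=\overline U$ and $F$ the identity, we see that there is no other restriction.

\begin{corollary}
Let $n\geq3$. A set $U\subset\R^n$ equals $\inte\big(\overline{\dom(M)}\big)$ for some maximal pseudomonotone $M$ if, and only if, it is a regular open set. In that case $M$ can be chosen so that also $U=\inte(\dom(M))$.
\end{corollary}

\section{On operators in the plane}
We identify $\R^2$ with its dual. Its canonical basis is $e_1,e_2$, and the subscripts $1$ and $2$ on other vectors denote coordinates.

\begin{theorem}\label{teo:plane}
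Let $M:\R^2\tos\R^2$ be maximal pseudomonotone. If $y$ is an isolated point of $\dom(M)$, then $M(y)=\R^2$. Consequently, $\dom(M)$ has at most one isolated point.
\end{theorem}
\begin{proof}
The second assertion follows from the first, since $(y,y'-y)$ and $(y',y-y')$ clash when $y\neq y'$.

After a translation and a dilation, we may assume that the isolated point is $0$ and that $|x|\geq4$ for every other $x\in\dom(M)$. We are still free to apply a rotation or a reflection to both variables. For a pair $(x,x^*)$, write $\ell_x(z)=\inner{z-x}{x^*}$. If $0<|z|<4$, then $(z,z^*)\notin M=M^\rho$ for every $z^*$. So some $(x,x^*)\in M$ \emph{blocks} $(z,z^*)$, in the sense that
\[
\ell_x(z)\geq0\quad\text{and}\quad\inner{x-z}{z^*}\geq0,\quad\text{with at least one inequality strict.}
\]
Pseudomonotonicity also gives, for all $(x,x^*)\in M$ and $n\in\overline{M(0)}$,
\begin{equation}\label{eq:zero}
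\inner{x}{n}>0\quad\Longrightarrow\quad\ell_x(0)<0.
\end{equation}

\emph{Step 1: $M(0)\neq\{0\}$.} Suppose $M(0)=\{0\}$. Then $\ell_x(0)\leq0$ for all $(x,x^*)\in M$. As $(0,e_1)\notin M^\rho$, some $(b,b^*)\in M$ has $\ell_b(0)=0$ and $b\neq0$. Put $z=b/|b|$, which lies strictly between $0$ and $b$, and let $(x,x^*)$ block $(z,b^*)$. Then $\ell_b(x)=\inner{x-z}{b^*}\geq0$, so $\ell_x(b)\leq0$. Since $\ell_x$ is affine and $\ell_x(0)\leq0\leq\ell_x(z)$, we get $\ell_x(z)=\ell_x(b)=0$. The definition of blocking now forces $\ell_b(x)>0$, contrary to $(x,x^*)\sim_p(b,b^*)$.

\smallskip
Assume from now on that $M(0)\neq\R^2$. By Proposition~\ref{pro:basic}, $\overline{M(0)}$ is a closed convex cone, different from $\{0\}$ and $\R^2$. If it is a line, let $I$ consist of one of its two unit vectors. Otherwise, let $I$ be the set of all its unit vectors. Then $I$ is a closed arc of length at most $\pi$, possibly a point, and $I\cap M(0)$ is dense in $I$. Let $n^R$ be its clockwise endpoint and $n^L$ its counterclockwise endpoint. Consider the following open subsets of the unit circle, whose roles are exchanged by reflections:
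\begin{align*}
\mathcal R&=\{n\::\:\inner{x}{n}>0\text{ and }\ell_x(-2Jn)>0\text{ for some }(x,x^*)\in M\},\\
\mathcal L&=\{n\::\:\inner{x}{n}>0\text{ and }\ell_x(2Jn)>0\text{ for some }(x,x^*)\in M\}.
\end{align*}
For $n=e_2$, the points $-2Jn$ and $2Jn$ are $2e_1$ and $-2e_1$.

\smallskip
\emph{Step 2: $I\cap\mathcal R\cap\mathcal L=\emptyset$.} Otherwise, we may assume that $e_2$ lies in this set. A pair witnessing $e_2\in\mathcal R$ has $x_1^*>0$, by~\eqref{eq:zero}, and it blocks $((2,c),e_2)$ for all small $c>0$. Similarly, a pair with $x_1^*<0$ blocks $((-2,c),e_2)$. Fix such a $c<1$ and let $\Sigma=[-2,2]\times\{c\}$.

Let $(x,x^*)$ block $(z,e_2)$, with $z\in\Sigma$. Then $x_2\geq c$, so $\ell_x(0)<0\leq\ell_x(z)$ and $\inner{z}{x^*}>0$. Write $x-z=\lambda z+\mu e_1$, where $\lambda\geq0$. At least one of $\lambda$ and $\ell_x(z)$ is positive, and hence
\begin{equation}\label{eq:side}
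\mu x_1^*=-\ell_x(z)-\lambda\inner{z}{x^*}<0.
\end{equation}
Moreover, $3\lambda+|\mu|\geq|x-z|>1$, because $|z|<3$ and $|x|\geq4$.

Let $\Sigma_\pm$ be the set of $z\in\Sigma$ such that $(z,e_2)$ is blocked by a pair with $\pm x_1^*>0$. These two sets are non-empty, and they cover $\Sigma$ by~\eqref{eq:side}. So one of them meets the closure of the other. By symmetry, assume that some $z\in\Sigma_+$ is in the closure of $\Sigma_-$. Fix $(x,x^*)$, $\lambda$, $\mu$ as above, with $x_1^*>0$ and so $\mu<0$. For $z'\in\Sigma_-$, let $(y,y^*)$ block $(z',e_2)$, with $y_1^*<0$. Write $y-z'=\lambda'z'+\mu'e_1$, so that $\lambda'\geq0$, $\mu'>0$, $3\lambda'+\mu'>1$ and $\inner{z'}{y^*}>0$. Then
\begin{align*}
\ell_x(y)&=\ell_x(z')+\lambda'\inner{z'}{x^*}+\mu'x_1^*,\\
\ell_y(x)&=\ell_y(z')+\lambda\inner{z'}{y^*}+\big(\mu+(1+\lambda)(z_1-z_1')\big)y_1^*.
\end{align*}
As $z'\to z$, we have $\ell_x(z')\to\ell_x(z)\geq0$, while the rest of the first line stays above a positive constant. In the second line, the first two terms are non-negative and the last is eventually positive. So two elements of $M$ clash, a contradiction.

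\smallskip
\emph{Step 3: $n^R\in\mathcal R$ and $n^L\in\mathcal L$.} By symmetry we treat only $n^R$. Assume $n^R=e_2$, so that every element of $M(0)$ has non-positive first coordinate. Suppose $e_2\notin\mathcal R$. If $(x,x^*)\in M$ and $x_2>0$, then $\ell_x(2e_1)\leq0$ and $\ell_x(0)<0$. Thus
\begin{equation}\label{eq:up}
x_2>0\quad\Longrightarrow\quad\ell_x(e_1)<0.
\end{equation}
Let $(b,b^*)$ block $(e_1,e_2)$. By~\eqref{eq:up}, $b_2=0$, and so $\ell_b(e_1)=(1-b_1)b_1^*>0$. This excludes $b=0$. Hence $|b_1|\geq4$ and $\ell_b(0)=-b_1b_1^*>0$. Fix a unit vector $n\in M(0)$. Pseudomonotonicity gives $b_1n_1<0$. Therefore $n_1<0$, $b_1\geq4$ and $b_1^*<0$.

Choose $\eta>0$ with $2\eta<|n_1|$ and $\eta|b_2^*|\leq|b_1^*|$, and let $(x,x^*)$ block $(e_1,(-\eta,1))$. By~\eqref{eq:up}, $x_2\leq0$, and blocking gives $|x_2|\leq\eta(1-x_1)$. It follows that
\[
\ell_b(x)=\ell_b(e_1)+|b_1^*|(1-x_1)+b_2^*x_2>0,
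\]
so $\ell_x(b)<0\leq\ell_x(e_1)$. As $e_1$ lies strictly between $0$ and $b$, we get $\ell_x(0)>0$. Hence $x\neq0$ and $\inner{x}{n}<0$. On the other hand, $|x|\geq4$ and $|x_2|\leq\eta(1-x_1)$ force $x_1<-1$. Then $|x_2|\leq2\eta|x_1|$ and $\inner{x}{n}\geq|x_1|(|n_1|-2\eta)>0$, a contradiction.

\smallskip
\emph{Step 4: conclusion.} By Steps 2 and 3 and the connectedness of $I$, some point of $I$, which is not an endpoint, lies outside $\mathcal R\cup\mathcal L$. Assume it is $e_2$. Then $n_1^R>0>n_1^L$. For $0<c<1$, let $(x,x^*)$, depending on $c$, block $(ce_2,e_2)$. As $x_2\geq c$, \eqref{eq:zero} gives $\inner{x}{x^*}>0$, and we may normalize $|x^*|=1$. From $\ell_x(\pm2e_1)\leq0\leq\ell_x(ce_2)$ we obtain
\[
2|x_1^*|\leq\inner{x}{x^*}\leq cx_2^*.
\]
So $x^*\to e_2$ and $\inner{x}{x^*}\to0$ as $c\to0$. Since $|x|\geq4$, along some sequence $x/|x|$ tends to $e_1$ or to $-e_1$, and by symmetry we may assume the former. Then eventually $\inner{x}{n^R}>0$, while
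\[
\ell_x(2Jn^R)\to2\inner{Jn^R}{e_2}=2n_1^R>0.
\]
Thus $n^R\in\mathcal L$, which contradicts Steps 2 and 3.
\end{proof}

The exceptional point allowed by the theorem does occur.

\begin{example}
Let $(v^k)_{k\geq1}$ be a dense sequence in the unit circle and
\[
T=(\{0\}\times\R^2)\cup\{(v^k,\,Jv^k+v^k/k)\::\:k\geq1\}.
\]
For the pairs with indices $j$ and $k$, the two associated numbers have sum $(1/j+1/k)(\inner{v^j}{v^k}-1)\leq0$. Also $\inner{-v^k}{Jv^k+v^k/k}<0$. Hence $T$ is pseudomonotone.

Suppose that $(z,z^*)\in T^\rho$ and $0<|z|<1$. Testing against $(0,z)$ gives $\inner{z}{z^*}>0$. A unit vector $v$ with $\inner{z}{Jv}>0$ is a limit of points $v^k\in V_T(z)$, so $\inner{v-z}{z^*}\leq0$. Letting $v\to z/|z|$ gives $\inner{z}{z^*}\leq0$, a contradiction. Thus $0$ is isolated in the domain of every maximal pseudomonotone extension of $T$.
\end{example}

We can now identify the spaces in which the conclusion of Theorem~\ref{teo:main} holds.

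\begin{theorem}
Let $X\neq\{0\}$ be a Banach space. The following are equivalent:
\begin{enumerate}
\item $X$ is separable and $\dim X\geq3$;
\item there is a sequence $T=\{(x_k,x_k^*)\}_{k\geq 1}$ with $\|x_k\|\to\infty$ and $T^\rho=\cones(T)$;
\item some maximal pseudomonotone operator on $X$ has a closed countable domain.
\end{enumerate}
\end{theorem}
\begin{proof}
Item {\it 1} implies {\it 2} by Theorem~\ref{teo:main}, and {\it 2} implies {\it 3} by Proposition~\ref{pro:basic}. Assume {\it 3}. By Proposition~\ref{pro:hull}, $X$ is separable, $\dim X\neq1$, and the domain is infinite. Suppose $\dim X=2$, and remove from the domain its isolated point, if it has one. By Theorem~\ref{teo:plane}, what remains is a non-empty closed set without isolated points. Such a set is uncountable, a contradiction.
\end{proof}

\begin{remark}
These results do not decide whether a maximal pseudomonotone operator in the plane can have a countable domain which is not closed. Nor do they decide whether the sparse sequence of Theorem~\ref{teo:main} can be replaced by a lattice such as $\mathbb Z^3$.
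\end{remark}

\begin{thebibliography}{10}

\bibitem{AHSE}
V.~H. Aguiar, P.~Hjertstrand, R.~Serrano, and \"O.~Evren.
\newblock A rationalization of the weak axiom of revealed preference.
\newblock arXiv:1906.00296, version of November 2025.

\bibitem{AE}
D.~Aussel and A.~Eberhard.
\newblock Maximal quasimonotonicity and dense single-directional properties of quasimonotone operators.
\newblock {\em Math. Program.}, 139:27--54, 2013.

\bibitem{BCq}
O.~Bueno and J.~Cotrina.
\newblock On maximality of quasimonotone operators.
\newblock arXiv:1609.09369, 2016.

\bibitem{BC}
O.~Bueno and J.~Cotrina.
\newblock The pseudomonotone polar for multivalued operators.
\newblock arXiv:1611.02327, 2016.

\bibitem{CER}
J.-P. Crouzeix, A.~Eberhard, and D.~Ralph.
\newblock A geometrical insight on pseudoconvexity and pseudomonotonicity.
\newblock {\em Math. Program.}, 123:61--83, 2010.

\bibitem{DH}
A.~Daniilidis and N.~Hadjisavvas.
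\newblock Characterization of nonsmooth semistrictly quasiconvex and strictly quasiconvex functions.
\newblock {\em J. Optim. Theory Appl.}, 102:525--536, 1999.

\bibitem{DP}
L.~De~Pascale and P.~Pegon.
\newblock The quasi-convex Rockafellar theorem.
\newblock arXiv:2610.20542, 2026.

\bibitem{Had}
N.~Hadjisavvas.
\newblock Continuity and maximality properties of pseudomonotone operators.
\newblock {\em J. Convex Anal.}, 10:465--475, 2003.

\bibitem{John}
R.~John.
\newblock A note on Minty variational inequalities and generalized monotonicity.
\newblock In {\em Generalized Convexity and Generalized Monotonicity}, pages 240--246. Springer, Berlin, 2001.

\bibitem{Kar}
S.~Karamardian.
\newblock Complementarity problems over cones with monotone and pseudomonotone maps.
\newblock {\em J. Optim. Theory Appl.}, 18:445--454, 1976.

\bibitem{MLS}
J.~E. Mart\'inez-Legaz and B.~F. Svaiter.
\newblock Monotone operators representable by l.s.c.\ convex functions.
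\newblock {\em Set-Valued Anal.}, 13:21--46, 2005.

\bibitem{Minty}
G.~J. Minty.
\newblock On the maximal domain of a ``monotone'' function.
\newblock {\em Michigan Math. J.}, 8:135--137, 1961.

\bibitem{Rock}
R.~T. Rockafellar.
\newblock Convexity properties of nonlinear maximal monotone operators.
\newblock {\em Bull. Amer. Math. Soc.}, 75:74--77, 1969.

\end{thebibliography}
\end{document}
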